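# Flat Discs and Sharp Last-iterate Rates of the Extragradient Method for Monotone Equilibrium Problems in Hadamard Spaces

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** In this paper, we study how the geometry of an Hadamard space controls the last iterate of the extragradient method. The bifunction is monotone, is convex and lower semicontinuous in its second variable, and satisfies a Lipschitz-type condition of product form with constant $L$. The step is a constant $\lambda$ with $\lambda L\le\theta<1$. We first show that the worst residual after $n$ steps, over all Hadamard spaces and all starting points within distance $D$ of a solution, is asymptotic to $D/\sqrt{en}$. Then we prove that in a compact Hadamard space the worst residual is governed by the radius $R$ of the largest Euclidean disc in the space. Multiplied by $\sqrt{en}$, it has all its limit points in $[R,(2+\sqrt2)R]$, and it tends to $R$ if the space contains no four-dimensional Euclidean ball. In CAT($-\kappa$) spaces, where $R=0$, we obtain the bound $O(D/n+\kappa^{-1/2}n^{-3/4})$, whose exponent is optimal on negatively curved Hadamard manifolds of dimension at least two.

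**Keywords:** Extragradient method, Flat disc, Hadamard space, Last iterate, Monotone bifunction, Quasi-equilibrium problem.

**2020 Mathematics subject classification:** 90C33, 53C23, 65K15.

## 1. INTRODUCTION

Let $(X,d)$ be a complete geodesic metric space, and write $(1-t)x\oplus ty$ for the point at fraction $t$ of a geodesic from $x$ to $y$. We call $X$ an Hadamard space if
$$d^2((1-t)x\oplus ty,z)\le(1-t)d^2(x,z)+td^2(y,z)-t(1-t)d^2(x,y)\tag{1.1}$$
for all $x,y,z\in X$ and $t\in[0,1]$. It is a CAT($-\kappa$) space, $\kappa>0$, if its triangles are at least as thin as those of the plane of curvature $-\kappa$ (see [3]). In an Hadamard space, the quasi-linearization of Berg and Nikolaev [2] satisfies the Cauchy-Schwarz inequality
$$2\langle\overrightarrow{xy},\overrightarrow{zw}\rangle:=d^2(x,w)+d^2(y,z)-d^2(x,z)-d^2(y,w)\le2d(x,y)d(z,w).\tag{1.2}$$
In particular, the sum of the squared diagonals of a quadrilateral is at most the sum of its squared sides.

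**Definition 1.1.** A subset of $X$ is *flat* if it is isometric to a convex subset of a Hilbert space. The *flat radius* $R(X)$ is the supremum of the radii of the two-dimensional Euclidean discs which embed isometrically in $X$. It is $0$ if there is no such disc.

We recall three known results.

**Lemma 1.2** ([1], Section 2.2). *Let $C\subset X$ be nonempty, closed and convex, let $\psi:C\to\mathbb R$ be convex and lower semicontinuous, and let $x\in C$. Then $\psi+d^2(x,\cdot)$ has a unique minimizer $p\in C$, and for all $z\in C$,*
$$\psi(z)+d^2(x,z)\ge\psi(p)+d^2(x,p)+d^2(p,z).$$

**Lemma 1.3** ([3], Proposition II.2.9). *If one angle of a triangle in $X$ equals its Euclidean comparison angle, then the convex hull of the triangle is isometric to that of the comparison triangle.*

**Lemma 1.4** ([18]). *A metric space embeds isometrically in a Hilbert space if $\iint d^2\,d(\mu-\nu)\,d(\mu-\nu)\le0$ for all finitely supported probability measures $\mu,\nu$ on it.*

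Let $C\subset X$ be nonempty, closed and convex, and let $f:C\times C\to\mathbb R$. The equilibrium problem EP($f,C$) asks for $x^*\in C$ with $f(x^*,z)\ge0$ for all $z\in C$. Given $K:C\to2^C$, the quasi-equilibrium problem asks for $x^*\in K(x^*)$ satisfying this inequality on $K(x^*)$.

The extragradient method [14, 8] was carried over to Hadamard spaces in [13]. Mohammadi and Eskandani [17] extended it to quasi-equilibrium problems and proved its convergence, without a rate. When $x\in K(x)$ for all $x\in C$, their first algorithm with a constant step is the one studied here. Their convergence theorems do not distinguish one Hadamard space from another, and their numerical example is isometric to the Euclidean plane. This leaves two questions: how fast is the method, and what does the geometry change?

For monotone Lipschitz variational inequalities in Euclidean spaces, the residual of the last iterate has order $n^{-1/2}$. The lower bound is due to Golowich et al. [9], and the general upper bounds to Gorbunov, Loizou and Gidel [10] and to Cai, Oikonomou and Zheng [4]. The constants in these bounds do not match. For the implicit proximal point method, Gu and Yang [11] found the exact Euclidean rate, whose asymptotic constant is $1/\sqrt e$. For monotone vector fields on manifolds, Hu et al. [12] proved an $O(n^{-1/2})$ bound for an extragradient method, with constants that worsen with the curvature. Negative curvature is also known to obstruct acceleration in convex minimization [6].

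Throughout, $\theta\in(0,1)$ is fixed, and $f$ and the step $\lambda>0$ satisfy the following conditions.

A1: $f(x,\cdot)$ is convex and lower semicontinuous for all $x\in C$.

A2: $f$ is monotone, that is, $f(x,y)+f(y,x)\le0$ for all $x,y\in C$.

A3: There is $L\ge0$ with $\lambda L\le\theta$ such that
$$f(x,z)\le f(x,y)+f(y,z)+L\,d(x,y)d(y,z),\qquad\forall x,y,z\in C.$$

A4: EP($f,C$) has a solution $x^*$.

Conditions A2 and A3 give $f(x,x)=0$. They are stronger than the pseudo-monotonicity and the Lipschitz-type condition of [17]. Indeed, A3 implies the latter with $c_1=c_2=L/2$, for which the steps allowed in [17] are exactly $\lambda<1/L$. Both hold for $f(x,y)=\langle Fx,y-x\rangle$ with $F$ monotone and $L$-Lipschitz. They also hold for zero-sum games whose payoff has mixed second differences bounded by $L$ times the product of the two displacements.

We measure accuracy by the *residual*
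$$r(x)=\Big(\max_{z\in C}\{-2\lambda f(x,z)-d^2(x,z)\}\Big)^{1/2}.$$
Thus $r^2/(2\lambda)$ is the regularized gap function [16], which vanishes exactly at the solutions of EP($f,C$). For an unconstrained variational inequality, $r(x)=\lambda\|Fx\|$.

The rest of the paper proceeds as follows, always under A1–A4. In Section 2, we show that the residual is nonincreasing. In Section 3, we prove that its worst value over all Hadamard spaces is asymptotic to $D/\sqrt{en}$, where $D$ bounds $d(x_0,x^*)$. To our knowledge, this is new even in Euclidean spaces. Section 4 contains the main result: in a compact space, $D$ is replaced by the flat radius. This holds up to a factor $2+\sqrt2$ in general, and exactly when there is no flat ball of dimension four. In Section 5, we find the sharp exponent $3/4$ for CAT($-\kappa$) spaces.

## 2. MONOTONICITY OF THE RESIDUAL

In this section, we state the method and derive the estimates used later.

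**Initialization:** Choose $x_0\in C$, and let $D\ge d(x_0,x^*)$.

**Iterative Step:** Given $x_k$, compute
$$y_k=\operatorname{argmin}_{z\in C}\Big\{f(x_k,z)+\frac1{2\lambda}d^2(x_k,z)\Big\},\tag{2.1}$$
$$x_{k+1}=\operatorname{argmin}_{z\in C}\Big\{f(y_k,z)+\frac1{2\lambda}d^2(x_k,z)\Big\}.\tag{2.2}$$

Both points exist by Lemma 1.2. We put $g=2\lambda f$, $r_k=r(x_k)$ and
$$a_k=d(x_k,y_k),\quad b_k=d(y_k,x_{k+1}),\quad u_k=d(x_k,x_{k+1}),\quad w_k(h)=d^2(x_k,x_{k+h}),$$
$$\sigma_k(z)=g(y_k,z)+d^2(x_k,z)-d^2(x_{k+1},z).$$
Unless stated otherwise, the constants in $O(\cdot)$ depend only on $\theta$.

**Lemma 2.1.** *For all $k\ge0$ and $z\in C$:*

- *i) $\sigma_k(z)\ge a_k^2+b_k^2-2\theta a_kb_k$;*
- *ii) $b_k\le a_k\le r_k$, $\ u_k\le2r_k$, $\ r_{k+1}\le a_k+2b_k$, and $\lambda f(x_{k+1},z)\ge-3r_kd(x_{k+1},z)$;*
- *iii) $r_{k+1}^2\le r_k^2-(1-\theta^2)b_k^2$.*

*Proof.* We have $r_k^2=-g(x_k,y_k)-a_k^2$, and Lemma 1.2 gives
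$$g(x_k,z)+d^2(x_k,z)\ge-r_k^2+d^2(y_k,z),\tag{2.3}$$
$$g(y_k,z)-g(y_k,x_{k+1})\ge u_k^2+d^2(x_{k+1},z)-d^2(x_k,z).\tag{2.4}$$

i) Use (2.4), then A3, then (2.3) at $x_{k+1}$:
$$\sigma_k(z)\ge g(y_k,x_{k+1})+u_k^2\ge g(x_k,x_{k+1})+u_k^2-g(x_k,y_k)-2\theta a_kb_k\ge a_k^2+b_k^2-2\theta a_kb_k.$$

ii) Since $\sigma_k(y_k)=a_k^2-b_k^2$, part (i) gives $b_k\le\theta a_k$. Taking $z=x_k$ in (2.3) gives $a_k\le r_k$, so $u_k\le2r_k$. Write $Z=d(x_{k+1},z)$. By A3 and (2.4),
$$g(x_{k+1},z)\ge u_k^2+Z^2-d^2(x_k,z)-2\theta b_kZ.\tag{2.5}$$
As $d(x_k,z)\le u_k+Z$, the right side is at least $-2(a_k+2b_k)Z$. This proves the remaining two claims.

iii) Let $m$ be the midpoint of $x_k$ and $y_{k+1}$, and let $M=d(x_{k+1},m)$. By (1.1), $d^2(x_k,m)\le\frac12(u_k^2+a_{k+1}^2)-M^2$. Hence A1 and (2.5) yield
$$g(x_{k+1},x_k)+g(x_{k+1},y_{k+1})\ge2g(x_{k+1},m)\ge u_k^2-a_{k+1}^2+4M^2-4\theta b_kM\ge u_k^2-a_{k+1}^2-\theta^2b_k^2.$$
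Using A2 and then (2.3) at $x_{k+1}$, we get
$$r_{k+1}^2\le-g(x_k,x_{k+1})-u_k^2+\theta^2b_k^2\le r_k^2-(1-\theta^2)b_k^2.\qquad\square$$

*Remark 2.2.* Since $g(y_k,x^*)\le0$, we have
$$d^2(x_k,x^*)-d^2(x_{k+1},x^*)\ge\sigma_k(x^*)\ge(1-\theta^2)a_k^2.\tag{2.6}$$
So $d(x_k,x^*)$ is nonincreasing. From (2.6), $r_{k+1}\le3a_k$ and Lemma 2.1(iii), we obtain
$$r_n\le\frac{3D}{\sqrt{(1-\theta^2)n}},\qquad\sum_{j=k}^{k+N-1}b_j=O(r_k\sqrt N).\tag{2.7}$$
Also, $\sigma_k(z)\ge(a_k-b_k)^2$ and $a_k-b_k\ge r_{k+1}-3b_k$, so
$$\sigma_k(z)\ge\max\{0,\ u_k^2-4a_kb_k,\ r_{k+1}^2-6r_{k+1}b_k\}.\tag{2.8}$$

The next lemma compares the sequence with its own shifts. It uses a two-index recursion in the spirit of Crandall and Liggett [5].

**Lemma 2.3.** *Let $0\le k<l$, $N=l-k$, $v=r_k$ and $h\ge1$. Then*
$$w_{j+1}(h)\le w_j(h)+8v(b_j+b_{j+h})\quad(j\ge k),\qquad w_l(h)\le w_k(h)+O(v^2\sqrt N),\tag{2.9}$$
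$$\sum_{j=k}^{l-1}\big(\sigma_j(y_{j+h})+\sigma_{j+h}(y_j)\big)\le w_k(h)-w_l(h)+16v^2N,\tag{2.10}$$
$$\sum_{j=k}^{l-1}w_j(h)\ge\sum_{t=1}^{h-1}(h-t)\Big(2\sum_{j=k}^{l-1}r_j^2-w_k(t)+w_l(t)\Big)-O\big(v^2h^2(h+\sqrt N)\big).\tag{2.11}$$

*Proof.* Let $j\ge k$ and $m=j+h$. By A2,
$$\sigma_j(y_m)+\sigma_m(y_j)\le d^2(x_j,y_m)-d^2(x_{j+1},y_m)+d^2(x_m,y_j)-d^2(x_{m+1},y_j).$$
By (1.2), replacing $y_m,y_j$ on the right by $x_{m+1},x_{j+1}$ costs at most $2u_jb_m+2u_mb_j$. Thus
$$\sigma_j(y_m)+\sigma_m(y_j)\le w_j(h+1)+w_{j+1}(h-1)-2w_{j+1}(h)+4v(b_j+b_m).\tag{2.12}$$
Applying (1.2) to $\overrightarrow{x_jx_{j+1}}$ and $\overrightarrow{x_mx_{m+1}}$, we get
$$\sigma_j(y_m)+\sigma_m(y_j)\le w_j(h)-w_{j+1}(h)+u_j^2+u_m^2+4v(b_j+b_m).$$
Summing this gives (2.10). Combining it with (2.8) and (2.7) gives (2.9).

Now put
$$A(t)=\sum_{j=k}^{l-1}w_j(t),\qquad B(t)=w_k(t)-w_l(t),\qquad E=\sum_{j=k}^{l-1}r_j^2.$$
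Sum (2.12) over $j$, with $t\in[1,h]$ in place of $h$. By (2.7) and (2.8),
$$2E-O\big(v^2(h+\sqrt N)\big)\le A(t+1)-2A(t)+A(t-1)+2B(t)-B(t-1).$$
Here $|B(t)-B(t-1)|=O(v^2h)$, because all steps have length at most $2v$. Multiply by $h-t$ and sum over $1\le t<h$. Since $A(0)=0$, the second differences add up to $A(h)-hA(1)\le A(h)$. This proves (2.11). $\square$

## 3. THE SHARP RATE OF THE EXTRAGRADIENT METHOD

In this section, we pass to a limit with two time scales. The residual changes over about $n$ steps, while the iterates oscillate over about $\sqrt n$ steps.

Consider a family of problems indexed by $n$ in an infinite set of positive integers. Each has its own space, bifunction, step and starting point, while $\theta$ and $D$ are common. We suppress the dependence of the iterates on $n$.

**Lemma 3.1.** *After passing to a subsequence, there are a set $\mathcal T\subset(0,\infty)$ with countable complement and functions $q(\tau)$, $\Phi(\tau)$, $W(\tau,s)$, nonincreasing in $\tau\in\mathcal T$, such that*
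$$nr_k^2\to q(\tau),\qquad d^2(x_k,x^*)\to\Phi(\tau),\qquad w_k(h)\to W(\tau,s)\tag{3.1}$$
*whenever $k/n\to\tau\in\mathcal T$ and $h/\sqrt n\to s\ge0$. The function $\sqrt{W(\tau,\cdot)}$ is continuous and subadditive, and $W(\tau,s)\le q(\tau)s^2$. For $\tau_1<\tau_2$ in $\mathcal T$,*
$$\Phi(\tau_1)-\Phi(\tau_2)\ge\int_{\tau_1}^{\tau_2}q\,d\tau,\tag{3.2}$$
$$\int_0^s(s-t)\big(W(\tau_1,t)-W(\tau_2,t)\big)dt\ge\int_{\tau_1}^{\tau_2}\big(q(\tau)s^2-W(\tau,s)\big)d\tau.\tag{3.3}$$

*Proof.* While $k/n$ stays in a compact subset of $(0,\infty)$, the three quantities in (3.1) are bounded by Remark 2.2. They are nonincreasing in $k$, the third up to $o(1)$ by (2.9). A diagonal argument makes them converge for $k=\lfloor\tau n\rfloor$ and $h=\lfloor s\sqrt n\rfloor$ with $\tau,s$ rational.

This gives countably many nonincreasing functions of rational $\tau$. Let $\mathcal T$ consist of the points where each has equal left and right limits. Squeezing gives convergence for $k/n\to\tau\in\mathcal T$ and these $h$. The bound $|\sqrt{w_k(h)}-\sqrt{w_k(h')}|\le2r_k|h-h'|$ then gives (3.1) in general, and continuity in $s$.

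Subadditivity follows from the triangle inequality and (3.1). By (2.7), $d(x_k,x_{k+h})\le hr_k+O(r_k\sqrt h)$, so $W\le qs^2$. Inequality (3.2) follows from (2.6)–(2.8). Finally, (3.3) follows from (2.11) after division by $n$, by bounded convergence. $\square$

**Lemma 3.2.** *In the setting of Lemma 3.1, suppose that $V:\mathcal T\to[0,V_0]$ satisfies (3.2) in place of $\Phi$. Suppose also that, for all $\tau\in\mathcal T$ and $s>0$,*
$$\sqrt{V(\tau)}\le\sqrt{V(\tau)-\tfrac14W(\tau,s)}+\sqrt{W(\tau,\tfrac s2)-\tfrac14W(\tau,s)},\tag{3.4}$$
*with nonnegative radicands. Then $\limsup nr_n^2\le V_0/e$ along the subsequence.*

*Proof.* Put $Y(\tau,s)=W(\tau,s)/s^2$. By subadditivity and continuity, $Y(\tau,s)$ has a limit $\tilde q(\tau)\le q(\tau)$ as $s\to0$. By (3.3),
$$\int_{\tau_1}^{\tau_2}\big(q(\tau)-Y(\tau,s)\big)d\tau\le q(\tau_1)s^2/12.$$
Hence $\tilde q=q$ almost everywhere.

Fix $\tau$ with $V>0$, and drop it from the notation. Since $\sqrt{V-W(s)/4}\le\sqrt V-W(s)/(8\sqrt V)$, inequality (3.4) gives
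$$Y(s/2)-Y(s)\ge\frac{s^2Y(s)^2}{16V}.$$
Sum this at $s,s/2,s/4,\dots$, using $Y(2^{-i}s)\ge Y(s)$. We obtain
$$q-Y(s)\ge\frac{s^2Y(s)^2}{12V}\ge\frac{s^2}{12}\big(2Y(s)-V\big).$$
The inequality between the outer terms also holds if $V=0$, because then $W=0$. Insert it in (3.3), multiply by $12/s^4$ and let $s\to0$. For almost all $\tau_1<\tau_2$, this yields
$$q(\tau_1)-q(\tau_2)\ge\int_{\tau_1}^{\tau_2}(2q-V)\,d\tau.$$

Thus $q'\le V-2q$ and $V'\le-q$ in the sense of distributions. On $(0,1)$, the function $\Lambda=e^\tau(\tau q+(1-\tau)V)$ therefore satisfies
$$\Lambda'\le e^\tau\big((1+\tau)q-\tau V+\tau(V-2q)-(1-\tau)q\big)=0.$$
Since $q$ is nonincreasing and $\int_0^\infty q\le V_0$, we have $\tau q(\tau)\to0$ as $\tau\to0$. Hence $\tau e^\tau q(\tau)\le V_0$ for almost all $\tau<1$. For such $\tau\in\mathcal T$, Lemma 2.1(iii) gives $\limsup nr_n^2\le q(\tau)$. Let $\tau\to1$. $\square$

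**Theorem 3.3.** *Fix $\theta\in(0,1)$ and $D>0$. Let $M_n$ be the supremum of $r_n$ over all Hadamard spaces, all problems satisfying A1–A4, and all $x_0$ with $d(x_0,x^*)\le D$. Then*
$$\lim_{n\to\infty}\sqrt{en}\,M_n=D.$$

*Proof.* Choose a family of problems along which $\sqrt n\,r_n\to\limsup\sqrt n\,M_n$, and apply Lemma 3.1. Let $k/n\to\tau\in\mathcal T$ and $h/\sqrt n\to s/2$, and let $m$ be the midpoint of $x_k$ and $x_{k+2h}$. In
$$d(x_{k+h},x^*)\le d(m,x^*)+d(x_{k+h},m),$$
estimate both terms on the right by (1.1) and pass to the limit. This gives (3.4) for $V=\Phi\le D^2$. Lemma 3.2 now gives the upper bound.

For the lower bound, we use a rotation, as in [9, 11]. Let $C=\{|x|\le D\}\subset\mathbb C$, $\omega=n^{-1/2}$ and $\lambda f(x,y)=\omega\operatorname{Im}(\bar xy)$. Conditions A1–A4 hold with $x^*=0$ once $\omega\le\theta$. Starting from $x_0=D/\sqrt{1+\omega^2}$, we get
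$$y_k=(1-i\omega)x_k,\qquad x_{k+1}=(1-i\omega-\omega^2)x_k,\qquad r_k=\omega|x_k|.$$
Thus $nr_n^2=(1-\omega^2+\omega^4)^n|x_0|^2\to D^2/e$. $\square$

In Euclidean spaces, the explicit method therefore has asymptotically the same worst case as the proximal point method [11] with the same step, for every $\theta<1$.

## 4. FLAT DISCS AND THE EXTRAGRADIENT METHOD

In this section, we fix a compact Hadamard space $X$. Let $\rho_n(X)$ be the supremum of $r_n$ over all nonempty closed convex $C\subset X$, all problems on $C$ satisfying A1–A4, and all $x_0\in C$.

We show that the limiting oscillations span flat sets. In Hilbert spaces, the isometric behavior of contraction semigroups on limit sets goes back to Dafermos and Slemrod [7]. For Hadamard manifolds, it was observed in [15] that certain affinity assumptions force flatness. Here affinity is produced by the iteration itself. We write $\varphi_p=d^2(p,\cdot)$.

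**Lemma 4.1.** *Let $Z$ be the convex hull of a nonempty set $A\subset X$. If $\varphi_p-\varphi_{p'}$ is affine along the geodesics of $Z$ for all $p,p'\in A$, then the closure of $Z$ is flat.*

*Proof.* Fix $o\in A$, and let $E\supset A$ be the set of $p\in Z$ for which $\varphi_p-\varphi_o$ is affine on $Z$. Take distinct $p,p'\in E$ and $z\in Z$. Put $p_t=(1-t)z\oplus tp$ and $p'_t=(1-t)z\oplus tp'$. Since $\varphi_p-\varphi_{p'}$ is affine,
$$\langle\overrightarrow{pp'},\overrightarrow{p_tp'_t}\rangle=t\,d^2(p,p').$$
By (1.2), $d(p_t,p_t')\ge t\,d(p,p')$, and the opposite inequality holds in every Hadamard space. So, if $z\ne p,p'$, the angle at $z$ equals its comparison angle. By Lemma 1.3, and trivially if $z\in\{p,p'\}$,
$$\varphi_{(1-t)p\oplus tp'}(z)=(1-t)\varphi_p(z)+t\varphi_{p'}(z)-t(1-t)d^2(p,p').\tag{4.1}$$
Hence $E$ is convex. Therefore $E=Z$, and (4.1) holds throughout $Z$.

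By repeated use of (4.1), each finitely supported probability measure $\mu$ on $Z$ has a point $z_\mu\in Z$ such that $\int\varphi_p\,d\mu(p)-\varphi_{z_\mu}$ is constant on $Z$. Using this in each variable, we get
$$\iint d^2\,d(\mu-\nu)\,d(\mu-\nu)=-2d^2(z_\mu,z_\nu)\le0.$$
By Lemma 1.4, $Z$ and its closure embed isometrically in a Hilbert space. The image is convex, since geodesics are mapped to segments. $\square$

**Lemma 4.2.** *Apply Lemma 3.1 to a family of problems in $X$, with $D=\operatorname{diam}X$. For every $\tau\in\mathcal T$, there is a continuous curve $\gamma:\mathbb R\to X$ whose closed convex hull is flat and which satisfies*
$$d^2(\gamma(t),\gamma(t+s))=W(\tau,s),\qquad t\in\mathbb R,\ s\ge0.\tag{4.2}$$

*Proof.* Put $k_n(t)=\lfloor\tau n\rfloor+\lfloor t\sqrt n\rfloor$ and $I_n(s,t)=\{j:k_n(s)\le j<k_n(t)\}$. By (2.7) and the Arzelà-Ascoli argument, $x_{k_n(t)}$ converges locally uniformly to a Lipschitz curve $\gamma(t)$ along a further subsequence. Then (4.2) follows from (3.1). By compactness and (4.2), there are $T_i\to\infty$ with $W(\tau,T_i)\to0$.

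For $s<t$ and $z\in X$, define
$$S_{s,t}(z)=\inf\Big\{\limsup_n\sum_{j\in I_n(s,t)}\sigma_j(z_n):\ z_n\to z\Big\}\in[0,\infty].$$
Here $z_n$ lies in the set $C$ of the $n$th problem, and $\inf\emptyset=\infty$. The value $S_{s,t}(z)$ is nondecreasing in the interval $[s,t]$. The distance terms in $\sum\sigma_j$ telescope, and geodesics depend continuously on their endpoints. Hence A1 shows that
$$G_{s,t}=S_{s,t}+\varphi_{\gamma(t)}-\varphi_{\gamma(s)}$$
is convex.

We claim that $S_{s,t}$ vanishes on $\gamma(\mathbb R)$. Fix $T>0$, and put $k=k_n(-T)$, $l=k_n(T)$, $N=l-k$ and $I=I_n(-T,T)$. By (2.10) and $\sigma_j(y_j)\le r_j^2$,
$$\sum_{m\in I}\sum_{j\in I}\sigma_j(y_m)\le Nr_k^2+\sum_{h=1}^N\big(w_k(h)-w_l(h)+16r_k^2N\big)=o(\sqrt n).$$
Indeed, $r_k^2N^2$ is bounded, and $w_k(h)-w_l(h)\to0$ uniformly in $h\le N$ by (4.2). All terms on the left are nonnegative. Given $|t'|<T$, Markov's inequality therefore provides $m_n=k_n(t')+o(\sqrt n)$ with $\sum_{j\in I}\sigma_j(y_{m_n})\to0$. Since $y_{m_n}\to\gamma(t')$ and $T$ is arbitrary, the claim follows.

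Let $Z$ be the convex hull of $\gamma(\mathbb R)$. On $X$ we have
$$|\varphi_{\gamma(t)}-\varphi_{\gamma(s)}|\le2D\sqrt{W(\tau,t-s)}.$$
By the claim, the right side bounds $G_{s,t}$ from above on $\gamma(\mathbb R)$, and by convexity it does so on $Z$. Thus $S_{s,t}\le4D\sqrt{W(\tau,t-s)}$ on $Z$. For large $i$, we get on $Z$
$$S_{s,t}\le S_{s,s+T_i}\le4D\sqrt{W(\tau,T_i)}\to0.$$
Therefore $\varphi_{\gamma(t)}-\varphi_{\gamma(s)}$ is convex on $Z$ whenever $s<t$. Its negative is the limit of the convex functions $\varphi_{\gamma(s+T_i)}-\varphi_{\gamma(t)}$. So it is affine, and Lemma 4.1 applies. $\square$

**Theorem 4.3.** *Fix $\theta\in(0,1)$, and let $X$ be a compact Hadamard space with flat radius $R$. Then the worst residual under A1–A4 satisfies*
$$R\le\liminf_{n\to\infty}\sqrt{en}\,\rho_n(X)\le\limsup_{n\to\infty}\sqrt{en}\,\rho_n(X)\le(2+\sqrt2)R.$$
*In particular, $\rho_n(X)=o(n^{-1/2})$ if and only if $X$ contains no flat disc. Moreover, $\sqrt{en}\,\rho_n(X)\to R$ under either of the following conditions:*

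- *i) $X$ contains no isometric copy of a four-dimensional Euclidean ball;*
- *ii) $X$ is contained in a closed ball of radius $R$.*

*Proof.* A closed flat disc is convex in $X$, so the example in Theorem 3.3 gives the lower bound. For the upper bounds, choose a family of problems realizing the upper limit. Fix $\tau\in\mathcal T$, take $\gamma$ from Lemma 4.2, and identify its closed convex hull $F$ with a compact convex subset of a Hilbert space.

By (4.2), the shifts $\gamma(t)\mapsto\gamma(t+s)$ extend to a strongly continuous group of affine isometries of the closed affine hull $H$ of $F$. They fix the circumcenter of $\gamma(\mathbb R)$, which lies in $F$. Take this point as the origin. Then the group is orthogonal, and $\|\gamma(t)\|$ is a constant $\varrho(\tau)$.

If $p\in H$ is fixed by the group, then $\langle p,\cdot\rangle$ is constant on $\gamma(\mathbb R)$, and hence on $F$. Since $0\in F$, we get $p=0$. By the mean ergodic theorem,
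$$\frac1T\int_0^T\gamma(t)\,dt\to0.\tag{4.3}$$

Put $V=\varrho^2$. Since $W(\tau,t)=2V(\tau)-2\langle\gamma(0),\gamma(t)\rangle$, it follows that
$$\lim_{s\to\infty}\frac1{s^2}\int_0^s(s-t)W(\tau,t)\,dt=V(\tau).$$
Dividing (3.3) by $s^2$ and letting $s\to\infty$, we see that $V$ satisfies (3.2). It also satisfies (3.4), which is the triangle inequality for $0$, $\gamma(s/2)$ and $\frac12(\gamma(0)+\gamma(s))$. Lemma 3.2 gives
$$\limsup\sqrt{en}\,\rho_n(X)\le\sup_{\tau\in\mathcal T}\varrho(\tau).$$

It remains to bound $\varrho$ when it is positive. By (4.3), continuity and compactness, the closure of $\gamma(\mathbb R)$ contains a point orthogonal to $\gamma(0)$. So $F$ contains a right isosceles triangle with legs $\varrho$. Its inscribed disc has radius $\varrho/(2+\sqrt2)$, whence $\varrho\le(2+\sqrt2)R$.

i) Here $\dim H\le3$. A one-parameter orthogonal group on a space of odd dimension has a nonzero fixed vector, so $\dim H=2$. Thus $\gamma$ traces a circle, $F$ is a disc, and $\varrho\le R$.

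ii) Projecting the center of the ball onto $F$, we find $p\in F$ with $\|\gamma(t)-p\|\le R$ for all $t$. Averaging the square and using (4.3) gives $\varrho^2+\|p\|^2\le R^2$. $\square$

We do not determine the exact constant when $R>0$ and both (i) and (ii) fail.

## 5. THE EXTRAGRADIENT METHOD IN NEGATIVE CURVATURE

In this section, we quantify the gain in CAT($-\kappa$) spaces, with no compactness assumption. For $p,p',z\in X$, with $m$ the midpoint of $p$ and $p'$, put
$$\delta(z;p,p')=\tfrac12d^2(z,p)+\tfrac12d^2(z,p')-\tfrac14d^2(p,p')-d^2(z,m)\ge0.$$
Let $\operatorname{th}(p,z,p')$ be the perimeter of the triangle minus twice its longest side.

**Lemma 5.1.** *In a CAT($-\kappa$) space, with $s=\frac12(d(z,p)+d(z,p'))$,*
$$\operatorname{th}(p,z,p')^4\le48(\kappa^{-1}+s^2)\,\delta(z;p,p').$$

*Proof.* By scaling, assume $\kappa=1$. Put $t=\frac12|d(z,p)-d(z,p')|$ and $u=\frac12d(p,p')$, so that $t\le u\le s$. Let $P=s^2-u^2$ and $Q=u^2-t^2$. Then $\operatorname{th}=2\min\{s-u,u-t\}$, so $\operatorname{th}^4\le16PQ$. Also $\delta=t^2+P-d^2(z,m)$.

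Hyperbolic comparison gives $\cosh d(z,m)\le\cosh s\cosh t/\cosh u$. For $\psi(w)=\log\cosh\sqrt w$, this reads
$$\psi(d^2(z,m))\le\psi(t^2)+\int_0^P\psi'(t^2+Q+w)\,dw.$$
We have $\psi'>0$ and, since $\sinh x\ge x+x^3/6$,
$$-(\log\psi')'(w)=\frac1{2w}\Big(1-\frac{2\sqrt w}{\sinh(2\sqrt w)}\Big)\ge\frac1{3+2w}.$$
Put $\eta=Q/(3+3s^2)$. For $0\le w\le P$, it follows that
$$\psi'(t^2+Q+w)\le e^{-Q/(3+2s^2)}\psi'(t^2+w)\le(1-\eta)\psi'(t^2+w).$$
By concavity of $\psi$, we get $\psi(d^2(z,m))\le\psi(t^2+(1-\eta)P)$. Hence $\delta\ge\eta P$, which proves the lemma. $\square$

**Lemma 5.2.** *Let $p_0,\dots,p_4$ be points of an Hadamard space, and put $\alpha=d(p_0,p_1)$ and $\beta=d(p_0,p_2)$. Suppose that $\eta$ bounds all the numbers $|d(p_i,p_{i+1})-\alpha|$ and $|d(p_i,p_{i+2})-\beta|$, as well as $\operatorname{th}(p_0,p_1,p_2)$ and $\operatorname{th}(p_0,p_2,p_4)$. Then $d(p_0,p_4)\ge2\beta-50\eta$.*

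*Proof.* We may assume $\beta>25\eta$. The first triangle gives $\beta\ge2\alpha-2\eta$ or $\beta\le2\eta$, so $\alpha\le\beta/2+\eta$. The second gives $d(p_0,p_4)\ge2\beta-2\eta$ or $d(p_0,p_4)\le2\eta$.

In the latter case, the quadrilateral $p_0p_1p_2p_3$ has sides at most $\beta/2+4\eta$ and diagonals at least $\beta-\eta$. Then $\beta-\eta\le\sqrt2(\beta/2+4\eta)$ by (1.2), contradicting $\beta>25\eta$. $\square$

Put $\Psi(N)=D/N+\kappa^{-1/2}N^{-3/4}$.

**Lemma 5.3.** *Let $X$ be a complete CAT($-\kappa$) space. If $N\ge1$ and $r_{i+N}\ge r_i/2$, then $r_i=O(\Psi(N))$.*

*Proof.* By (2.6), we may assume $i=0$. By (2.7), we may assume that $N$ is larger than any prescribed constant depending on $\theta$. Let $v=r_0>0$, and divide $d$ by $v$ and $f$ by $v^2$. This replaces $D,\kappa$ by $D/v,\kappa v^2$. So we may assume $r_0=1$, and must bound $\Psi(N)$ from below by a positive constant.

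Write $\mathbb E$ for the average over $0\le k<N$, and put $\ell(h)=\mathbb E\,d(x_k,x_{k+h})$.

*Step 1: the motion is nearly linear over short times.* For $2\le h\le\sqrt N/4$, inequality (2.11) gives
$$\sum_{k<N}w_k(h)\ge\frac{h(h-1)}2\Big(\frac N2-4h^2\Big)-O(h^2\sqrt N)\ge\frac{h^2N}{32}.$$
Since $d(x_k,x_{k+h})\le2h$, we obtain
$$\ell(h)\ge h/64.\tag{5.1}$$

*Step 2: the triangles along the sequence are thin.* Let $\sqrt N/16\le h\le N$, and put $F_k=\sum_{j=k+h}^{k+2h-1}\sigma_j\ge0$. The function $F_k-d^2(x_{k+h},\cdot)+d^2(x_{k+2h},\cdot)$ is convex. Evaluating it at $y_k$, $y_{k+2h}$ and their midpoint gives
$$\delta(x_{k+h};y_k,y_{k+2h})-\delta(x_{k+2h};y_k,y_{k+2h})\le\tfrac12\big(F_k(y_k)+F_k(y_{k+2h})\big).$$
Replacing $y_k,y_{k+2h}$ on the left by $x_k,x_{k+2h}$ moves these points and their midpoint by at most $1$. It changes each $\delta$ by $O(h)$ and makes the second one zero.

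Now sum over $k<N$. The terms $\sigma_j(y_m)$ on the right have $1\le|j-m|\le2h$. By (2.10) on $[0,3N)$, each value of $|j-m|$ contributes $O(h^2+N)=O(h^2)$. Hence
$$\mathbb E\,\delta(x_{k+h};x_k,x_{k+2h})=O(h^3/N).$$
Put $\varepsilon_h=(\kappa hN)^{-1/4}+(h/N)^{1/4}$. Lemma 5.1 and Jensen's inequality give
$$\mathbb E\operatorname{th}(x_k,x_{k+h},x_{k+2h})=O(h\varepsilon_h).\tag{5.2}$$

*Step 3: their sides vary slowly.* For the same $h$ and $t\in\{h,2h\}$, we have $w_0(t)\le16h^2$, and $0\le w_{j+1}(t)\le w_j(t)+16$ by (2.9). Therefore
$$\sum_{j<4N}|w_{j+1}(t)-w_j(t)|=O(h^2),\qquad\mathbb E\max_{0\le j\le3h}|w_{k+j}(t)-w_k(t)|=O(h^3/N).$$
Since $|\sqrt a-\sqrt b|\le\sqrt{|a-b|}$, it follows that
$$\mathbb E\max_{0\le j\le3h}\big|d(x_{k+j},x_{k+j+t})-d(x_k,x_{k+t})\big|=O(h\varepsilon_h).\tag{5.3}$$

*Step 4: doubling.* Apply Lemma 5.2 to $p_j=x_{k+jh}$ and average over $k$. For $\sqrt N/16\le h\le N/2$, estimates (5.2) and (5.3) give
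$$\frac{\ell(4h)}{4h}\ge\frac{\ell(2h)}{2h}-O(\varepsilon_h).$$
Let $h_0\in(\sqrt N/16,\sqrt N/8]$ and $H\in[4h_0,N]$ be powers of two. Sum over $h=h_0,2h_0,\dots,H/4$, and use (5.1) at $2h_0$:
$$\frac{2D}H\ge\frac{\ell(H)}H\ge\frac1{64}-O\big((\kappa N^{3/2})^{-1/4}\big)-O\big((H/N)^{1/4}\big).$$
Choose $H\in(\epsilon N/2,\epsilon N]$, with $\epsilon=\epsilon(\theta)$ so small that the last error is at most $1/128$. Then $D/N$ or $(\kappa N^{3/2})^{-1}$ is bounded below by a positive constant, and so is $\Psi(N)$. $\square$

**Theorem 5.4.** *Let $X$ be a complete CAT($-\kappa$) space, and assume A1–A4 and $d(x_0,x^*)\le D$. There is a constant $c$, depending only on $\theta$, such that for all $n\ge1$,*
$$r_n\le c\Big(\frac Dn+\frac1{\sqrt\kappa\,n^{3/4}}\Big).$$

*Proof.* By Lemmas 5.3 and 2.1(iii), $r_{2n}\le\max\{r_n/2,\ c_0\Psi(n)\}$ with $c_0=c_0(\theta)$. Since $\Psi(n)\le2\Psi(2n)$ and $r_1=O(D)$, induction proves the bound for powers of two. The monotonicity of $r_n$ gives it for all $n$. $\square$

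We finish with examples. The first shows that the exponent in Theorem 5.4 is optimal.

EXAMPLE 5.5. Let $B$ be the closed unit ball about a point $o$ of an Hadamard manifold of dimension at least two. We show that $\rho_n(B)\ge c'n^{-3/4}$ for some $c'>0$. In this example, constants may depend on $B$.

Let $\zeta=(\zeta_1,\zeta_2)$ consist of two normal coordinates at $o$. This map is $1$-Lipschitz. There is $A>0$ such that, on the ball $C$ of radius $\varrho\le1$ about $o$,
$$\|\operatorname{Hess}\zeta_i\|\le A\varrho,\qquad\langle\nabla\zeta_i,\nabla\zeta_j\rangle=\delta_{ij}+O(\varrho^2).$$
For a small $\epsilon\in(0,\theta]$, put $\omega=\epsilon n^{-1/2}$ and $\varrho=\epsilon n^{-1/4}$, and define $f=g/(2\lambda)$ on $C\times C$ by
$$g(x,y)=\omega\big(\zeta_1(x)\zeta_2(y)-\zeta_2(x)\zeta_1(y)\big)+A\omega\varrho^2\big(d^2(o,y)-d^2(o,x)\big).$$
Condition A1 holds because $\operatorname{Hess}d^2(o,\cdot)\ge2$. Moreover, $g$ is antisymmetric, $o$ is a solution, and
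$$g(x,z)-g(x,y)-g(y,z)=\omega\det\big(\zeta(x)-\zeta(y),\zeta(z)-\zeta(y)\big)\le\omega\,d(x,y)d(y,z).$$
So A2–A4 hold too. Since $g(x,\cdot)$ is $O(\omega\varrho)$-Lipschitz, we have $b_k\le r_k=O(\omega\varrho)$.

Start at a point with $|\zeta(x_0)|=d(o,x_0)=\varrho/2$. By (2.6), all $x_k$ are interior points of $C$. With $J=\zeta_1\nabla\zeta_2-\zeta_2\nabla\zeta_1$, the optimality condition for (2.2) gives
$$\exp_{x_{k+1}}^{-1}x_k=\tfrac\omega2J(x_{k+1})+O(\omega^2\varrho+\omega\varrho^3).\tag{5.4}$$
The function $Q=|\zeta|^2$ satisfies
$$\nabla Q=O(\varrho),\quad\operatorname{Hess}Q=O(1),\quad\langle\nabla Q,J\rangle=O(\varrho^4),\quad\|J\|^2=Q+O(\varrho^4).$$
By Taylor's formula,
$$|Q(x_k)-Q(x_{k+1})|=O(\omega^2\varrho^2+\omega\varrho^4)=O(\epsilon^2\varrho^2/n).$$
For small $\epsilon$, independent of $n$, we get $Q(x_{n+1})\ge\varrho^2/8$. Then (5.4) gives $2r_n\ge u_n\ge\omega\varrho/8=\epsilon^2n^{-3/4}/8$.

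In particular, let $B$ be the unit ball of a symmetric space of noncompact type. In rank one, $\rho_n(B)$ has order exactly $n^{-3/4}$. In higher rank, $\rho_n(B)\sim1/\sqrt{en}$ by Theorem 4.3(ii).

EXAMPLE 5.6. Let $X=X_1\times X_2$, where $X_1,X_2$ are compact CAT($-1$) spaces, as for a game with two players. The quantity $\delta$ is the sum of the corresponding quantities in the factors. So it vanishes on each projection of a closed flat set. By Lemma 5.1, each projection lies on the geodesic joining two of its farthest points. Thus every flat set lies in a product of two segments, and Theorem 4.3(i) gives
$$\lim_{n\to\infty}\sqrt{en}\,\rho_n(X)=\tfrac12\min\{\operatorname{diam}X_1,\operatorname{diam}X_2\}.$$

*Remark 5.7.* If $x\in K(x)$ for all $x\in C$, every iterate is feasible for the quasi-equilibrium problem. By Lemma 2.1(ii), our upper bounds then control its violation on $K(x_{n+1})$.

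Some restriction on $K$ is needed for a gain from curvature. In a closed hyperbolic disc with center $o$, let $f=0$, and let $K(x)$ consist of the rotation of $x$ about $o$ by the angle $n^{-1/2}$. With relaxation parameter $\frac12$, the algorithm of [17] replaces $z_k$ by the midpoint of $z_k$ and its rotation. Hence
$$\tanh d(o,z_{k+1})=\cos\big(\tfrac12n^{-1/2}\big)\tanh d(o,z_k).$$
For a fixed $z_0\ne o$, the distance $d(z_n,K(z_n))$ therefore has order $n^{-1/2}$.
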